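\documentclass[DIV12,parskip=half]{scrartcl}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\leb}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spt}{spt}

\begin{document}
\title{The thinnest reference measures for Orlicz space regularization of optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

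\begin{abstract}
Regularized optimal transport penalizes a convex function $\Phi$ of the density of the plan with respect to a reference measure $\lambda$, which is usually a product. We ask how small $\lambda$ can be if the problem is to be solvable for all marginals in the Orlicz space $L^\Phi$. Here $\lambda$ is a measure on $[0,1]^n\times[0,1]^n$ with Lebesgue marginals, and $\Phi$ is superlinear and doubling.
For $L^p$ regularization, $1<p<\infty$, and marginal densities bounded away from zero, the least possible packing dimension of $\lambda$ is $n(1+\frac1p)$. If the densities may vanish, no singular $\lambda$ works. For entropic regularization the least dimension is $n$ in both cases.
The examples are built from Ramanujan $2$-lifts. They also give a Galerkin scheme with $N$ cells per marginal and a fixed pattern of $O(N\Phi^{-1}(N))$ unknowns. For densities bounded away from zero, it has the same $\Gamma$-limit as the full scheme with $N^2$ unknowns. Patterns of smaller order are infeasible on infinitely many grids for some such densities.
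\end{abstract}

\section{Introduction}

Let $X=[0,1]^n$ and $\Omega=X\times X$. For probability densities $f,g$ on $X$ and a continuous cost $c:\Omega\to\R$, the Kantorovich problem is
\begin{equation}\tag{OT}\label{OT}
\inf_{\pi\in\Pi(f,g)}\int_\Omega c\bd\pi ,
\end{equation}
where $\Pi(f,g)$ is the set of non-negative measures on $\Omega$ with marginal densities $f$ and $g$. Lorenz and Mahler \cite{LM} regularize it by adding $\gamma\int\Phi(\mathrm d\pi/\mathrm d\lambda)\bd\lambda$ for a product measure $\lambda$. Under a tensorization condition on $\Phi$, which powers and the entropy satisfy, they show that a solution exists exactly when $f,g\in L^\Phi$ \cite[Theorem~3.4]{LM}. This extends results of \cite{CLMW,LMM}. They also study the $\Gamma$-limits of a Galerkin discretization with one unknown for each pair of cells \cite[Theorems~4.7 and~4.9]{LM}.

We determine how much of the product measure these results need. Every plan of finite energy is absolutely continuous with respect to $\lambda$. A thin $\lambda$ therefore describes a small set, chosen before the data are known, that carries the regularized plans for all marginals and costs.

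Later work on non-entropic regularization has largely kept the product structure. Nutz \cite{N} treats quadratic regularization with general product measures and densities bounded away from zero. The convergence rates in \cite{EN} and the bounds on the support in \cite{GGK} use the product of the marginals. Those supports depend on the data. So does the random sparsity pattern of \cite{LYLM}, whose analysis for the entropic problem assumes bounded densities.

Arbitrary reference measures are classical in entropy minimization \cite{Cs,Le}. For a \emph{given} pair of marginals, Kellerer \cite{K} and Strassen \cite{St} characterize the existence of a plan below a given measure, and Cattiaux and Gamboa \cite{CG} give variational criteria for a plan with prescribed integrability. These results leave open which measures serve all marginals at once, and we know of no earlier bound on the size of such measures.

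The closest relatives of our construction are the measurable matchings of Lyons and Nazarov \cite{LN} and the equidecompositions of Grabowski, M\'ath\'e and Pikhurko \cite{GMP}. There, expansion is used to match sets of equal measure along finitely many maps. Unbounded densities require degrees that grow with the resolution, and the right growth is what we identify. We use the $2$-lifts of Bilu and Linial \cite{BL} and the theorem of Marcus, Spielman and Srivastava \cite{MSS}, which avoids any logarithmic loss.

\subsection{Notation and problem statement}

We write $|A|$ for the Lebesgue measure of $A\subset X$ and $\leb$ for the Lebesgue measure on $\Omega$. All sets and functions are Borel. We put $(u\otimes v)(x,y)=u(x)v(y)$ and $(u\oplus v)(x,y)=u(x)+v(y)$. Measures converge in the weak-$*$ sense.

Let $\Q_0=\{X\}$, and obtain $\Q_{k+1}$ by halving every cell of $\Q_k$, cycling through the coordinate directions. Thus $\Q_k$ is a partition into $2^k$ congruent cells. Averaging over these cells is denoted by $E_k$. A \emph{box of level $k$} is a set $Q\times Q'$ with $Q,Q'\in\Q_k$, and $N_k(S)$ is the least number of closed boxes of level $k$ that cover $S\subset\Omega$.

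\begin{assumption}\label{ass}
The function $\Phi:[0,\infty)\to\R$ is convex and continuous, $\Phi(0)=0$, and $\Phi(t)/t\to\infty$ as $t\to\infty$. Moreover, $\Phi(2t)\le C\Phi(t)$ for some $C$ and all large $t$.
\end{assumption}

This is assumed throughout. It covers $t^p/p$ for $1<p<\infty$ and $t\log t$. For $s>0$, we denote by $\Phi^{-1}(s)$ the unique $t$ with $\Phi(t)=s$.

A \emph{reference measure} is a probability measure $\lambda$ on $\Omega$ whose two marginals are the Lebesgue measure. In particular, it gives no mass to the boundaries of boxes. We set
\[
I_\lambda(\pi)=\int_\Omega\Phi\Big(\frac{\mathrm d\pi}{\mathrm d\lambda}\Big)\bd\lambda\quad\text{if }\pi\ll\lambda,\qquad I_\lambda(\pi)=\infty\quad\text{otherwise},
\]
and consider, for $\gamma>0$,
\begin{equation}\tag{P}\label{P}
\inf_{\pi\in\Pi(f,g)}\int_\Omega c\bd\pi+\gamma I_\lambda(\pi).
\end{equation}
The functional $I_\lambda(\pi)$ is jointly lower semi-continuous in $(\pi,\lambda)$ \cite[Theorem~2.34]{AFP}. Hence \eqref{P} has a minimizer with finite value if and only if $I_\lambda(\pi)<\infty$ for some $\pi\in\Pi(f,g)$. By Jensen's inequality, this requires $f$ and $g$ to belong to
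\[
\D=\Big\{f\ge0\ \Big|\ \int_Xf\bd x=1,\ \int_X\Phi(f)\bd x<\infty\Big\}.
\]
Let $\D_+$ consist of the $f\in\D$ with positive essential infimum. This is the condition on the marginals in \cite[Assumption~3.6]{LM}.

\begin{definition}
A reference measure $\lambda$ is \emph{admissible} for $\D$ (or $\D_+$) if for all $f,g\in\D$ (or $\D_+$) there is $\pi\in\Pi(f,g)$ with $I_\lambda(\pi)<\infty$.
\end{definition}

Admissibility for $\D$ is exactly the existence statement of \cite[Theorem~3.4]{LM}. We write $\dim\lambda$ for the infimum of the packing dimensions of the sets of full $\lambda$-measure. Always $n\le\dim\lambda\le2n$.

\subsection{Contribution and Organization}

Section~\ref{sec:towers} constructs reference measures from towers of expander graphs and transfers transport plans to them. Section~\ref{sec:ex} concerns existence of solutions. Theorem~\ref{thm:thin} gives a measure that is admissible for $\D_+$ and essentially occupies $O(2^k\Phi^{-1}(2^k))$ boxes of level $k$. If $\Phi$ also has a lower power growth, Theorem~\ref{thm:lower} shows that this count is optimal at every level, and that admissibility for $\D$ forces $\leb\ll\lambda$. The entropy behaves differently (Theorem~\ref{thm:ent}). The least values of $\dim\lambda$ are as follows (Corollary~\ref{cor:dim}).
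\begin{center}
\begin{tabular}{l|cc}
 & admissible for $\D_+$ & admissible for $\D$\\\hline
$\Phi(t)=t^p/p$, $1<p<\infty$ & $n(1+1/p)$ & $2n$\\
$\Phi(t)=t\log t$ & $n$ & $n$
\end{tabular}
\end{center}
Note that the threshold for $\D_+$ tends to $2n$ as $p\searrow1$, whereas it is $n$ for the entropy.

Section~\ref{sec:gamma} treats $\Gamma$-convergence. The thin measures still recover \eqref{OT} as $\gamma\to0$. For marginals in $\D_+$ and $N=2^k$ cells, the Galerkin scheme of \cite{LM} can be reduced to a fixed pattern of $O(N\Phi^{-1}(N))$ unknowns, and this order is optimal (Theorems~\ref{thm:sparse} and~\ref{thm:sparselower}). It equals $N^{3/2}$ for quadratic regularization and $N^2/\log N$ for the entropy.

\section{Orlicz spaces and towers of expanders}\label{sec:towers}

Let $\Phi_+=\max(\Phi,0)$. On a probability space we use the Luxemburg norm
\[
\norm u_\Phi=\inf\Big\{r>0\ \Big|\ \int\Phi_+(|u|/r)\le1\Big\}.
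\]
The doubling condition has three standard consequences \cite{RR}. The norm is finite exactly when $\int\Phi_+(|u|)$ is finite. A bound on the norm gives a bound on this integral that does not depend on the probability space. Dominated convergence holds in norm. Moreover, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\int_A|u|\bd x\le\norm u_\Phi\,|A|\,\Phi^{-1}(1/|A|)\qquad\text{if }|A|>0 .
\end{equation}

The next two lemmas are known. The first is due to Kellerer and Strassen \cite{K,St}, and the second is the scaling step of the rounding procedure in \cite{AWR}. Short proofs are in Appendix~\ref{app}. Once a reference measure $\lambda$ is specified, $z^{(1)}$ and $z^{(2)}$ denote the marginal densities of $z\lambda$.

\begin{lemma}\label{lem:hall}
Let $u,v\ge0$ be integrable on $X$ with equal integrals, and let $\kappa$ be a finite non-negative measure on $\Omega$. If $\int_Au\le\int_Bv+\kappa(A\times B^c)$ for all $A,B\subset X$, then there is $\pi\in\Pi(u,v)$ with $\pi\le\kappa$.
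\end{lemma}

\begin{lemma}\label{lem:trim}
Let $\lambda$ be a reference measure, $0\le z\in L^1(\lambda)$ and $0\le u,v\in L^1(X)$. There is $0\le\tilde z\le z$ with $\tilde z^{(1)}\le u$, $\tilde z^{(2)}\le v$ and
\[
\int(z-\tilde z)\bd\lambda\le\norm{(z^{(1)}-u)_+}_1+\norm{(z^{(2)}-v)_+}_1 .
\]
\end{lemma}

The only deep result that we use is the following.

\begin{theorem}[{\cite[Theorem~5.3]{MSS}}]\label{thm:mss}
The edges of every finite $d$-regular bipartite graph can be given signs $\pm1$ such that the signed biadjacency matrix has spectral norm at most $2\sqrt d$.
\end{theorem}

For $d\ge2$, the reference bounds the largest eigenvalue of the signed adjacency matrix by $2\sqrt{d-1}$. For a bipartite graph this eigenvalue is the norm in question. The case $d=1$ is trivial.

A \emph{degree sequence} is a sequence $d=(d_k)_{k\ge0}$ with $d_0=1$ and $d_{k+1}\in\{d_k,2d_k\}$.

\begin{lemma}\label{lem:tower}
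For every degree sequence $d$ there are $d_k$-regular bipartite graphs $G_k\subset\Q_k\times\Q_k$ and a reference measure $\lambda$ such that, for all $k$, the following hold.
\begin{enumerate}[i)]
\item For $Q,Q'\in\Q_k$, the mass $\lambda(Q\times Q')$ is $2^{-k}/d_k$ if $(Q,Q')\in G_k$ and zero otherwise. In particular, $N_k(\spt\lambda)\le2^kd_k$.
\item For all $\alpha,\beta\in L^2(X)$,
\begin{equation}\label{eq:split}
\Big|\int\alpha\otimes\beta\bd\lambda-\int E_k\alpha\otimes E_k\beta\bd\lambda\Big|\le\frac2{\sqrt{d_k}}\norm{\alpha-E_k\alpha}_2\norm{\beta-E_k\beta}_2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Q^+,Q^-$ for the halves of a cell $Q$, and start with $G_0=\{(X,X)\}$. If $d_{k+1}=2d_k$, replace each $(Q,R)\in G_k$ by all four pairs of halves and put $\sigma_k=0$. If $d_{k+1}=d_k$, let $\sigma_k$ be the signed matrix of $G_k$ from Theorem~\ref{thm:mss}. Replace $(Q,R)$ by $(Q^+,R^+)$ and $(Q^-,R^-)$ if its sign is $+1$, and by $(Q^+,R^-)$ and $(Q^-,R^+)$ otherwise. In both cases $G_{k+1}$ is $d_{k+1}$-regular.

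The normalized Lebesgue measure on the boxes of $G_l$ is a reference measure, and it has the masses in i) for all $k\le l$. Any cluster point $\lambda$ as $l\to\infty$ is a reference measure. Since the boundaries of boxes are $\lambda$-null, it satisfies i).

Let $\chi_Q=\1_{Q^+}-\1_{Q^-}$. For $Q,R\in\Q_i$, property i) at level $i+1$ gives
\[
\int\chi_Q\otimes\1_R\bd\lambda=\int\1_Q\otimes\chi_R\bd\lambda=0,\qquad\int\chi_Q\otimes\chi_R\bd\lambda=\frac{2^{-i}}{d_i}\sigma_i(Q,R).
\]
Write $\Delta_i=E_{i+1}-E_i$, $\Delta_i\alpha=\sum a_Q\chi_Q$ and $\Delta_i\beta=\sum b_R\chi_R$. Then
\[
\Big|\int\big(E_{i+1}\alpha\otimes E_{i+1}\beta-E_i\alpha\otimes E_i\beta\big)\bd\lambda\Big|=\frac{2^{-i}}{d_i}|a^\top\sigma_ib|\le\frac2{\sqrt{d_i}}\norm{\Delta_i\alpha}_2\norm{\Delta_i\beta}_2 .
\]
Since $\lambda$ has Lebesgue marginals, $E_i\alpha\otimes E_i\beta\to\alpha\otimes\beta$ in $L^1(\lambda)$. Summing over $i\ge k$, we obtain \eqref{eq:split} from $d_i\ge d_k$, the Cauchy--Schwarz inequality and the orthogonality of the $\Delta_i$.
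\end{proof}

We call such a $\lambda$ a \emph{tower} with degrees $d$. It has \emph{depth $m$} if $d_k=2^k$ for all $k\le m$. In that case $\lambda$ agrees with $\leb$ on the boxes of level $m$, and \eqref{eq:split} yields
\begin{gather}
\Big|\int\alpha\otimes\beta\bd\lambda-\int\alpha\int\beta\Big|\le2^{1-m/2}\,\norm{\alpha-E_0\alpha}_2\norm{\beta-E_0\beta}_2,\label{eq:gap}\\
\lambda(A\times Q)=\lambda(Q\times A)=|A||Q|\qquad\text{for all }A\subset X,\ Q\in\Q_m.\label{eq:flat}
\end{gather}

Let $e_k$ be the least power of two with $e_k\ge\Phi^{-1}(2^k)/\Phi^{-1}(1)$. By convexity $\Phi^{-1}(2s)\le2\Phi^{-1}(s)$, so $(e_k)$ is a degree sequence. Also $e_k\to\infty$ and $e_k\le2\Phi^{-1}(2^k)/\Phi^{-1}(1)$. A \emph{$\Phi$-tower} is a tower with $d_k\ge e_k$ for all $k$. We put $K=25\,\Phi^{-1}(1)$.

The next lemma is a multiscale form of the expander mixing argument \cite{HLW}.

\begin{lemma}\label{lem:exp}
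Let $\lambda$ be a $\Phi$-tower. For all $0\le u\in L^\Phi(X)$ and $A,B\subset X$,
\[
\int_Au\bd x\le2\int_{A\times B^c}u(x)\bd\lambda(x,y)+K\norm u_\Phi|B| .
\]
The same holds with the two factors of $\Omega$ interchanged.
\end{lemma}

\begin{proof}
Disintegrate $\lambda=\mathrm dx\otimes\lambda_x$ and let $H=\{x\mid\lambda_x(B)>\frac12\}$. Outside $H$ we have $1\le2\lambda_x(B^c)$. Put $a=|H|$ and $b=|B|$. By \eqref{eq:jensen}, it suffices to show that $a\,\Phi^{-1}(1/a)\le Kb$ if $a>0$.

Choose $k$ with $2^{-k}\le a<2^{1-k}$. On boxes of level $k$ we have $\lambda\le(2^k/d_k)\leb$, so \eqref{eq:split} gives
\[
\frac a2<\lambda(H\times B)\le\frac{2^k}{d_k}ab+2\sqrt{\frac{ab}{d_k}}\le a\,(2\zeta+2\sqrt\zeta),\qquad\zeta:=\frac b{ad_k}.
\]
Hence $\zeta>1/25$. The claim follows since $d_k\ge e_k\ge\Phi^{-1}(1/a)/\Phi^{-1}(1)$. Only the symmetric properties in Lemma~\ref{lem:tower} were used.
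\end{proof}

A constant background can thus absorb unbounded errors in the marginals.

\begin{lemma}\label{lem:corr}
Let $\lambda$ be a $\Phi$-tower of depth $4$ and let $s>0$. Let $u,v\ge0$ have equal integrals and satisfy $\norm u_\Phi,\norm v_\Phi\le s/(4K)$. Then there is $0\le r\le2(s+u\oplus v)$ with $r\lambda\in\Pi(s+u,s+v)$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:hall} with $\kappa=2(s+u\oplus v)\lambda$. Fix $A,B$ and put $a=|A|$, $b=|B|$ and $D=\lambda(A\times B^c)+\lambda(A^c\times B)$. Since $2\lambda(A\times B^c)=D+a-b$, we have to show
\begin{equation}\label{eq:cut}
\int_Au-\int_Bv\le sD+2\int_{A\times B^c}u\oplus v\bd\lambda .
\end{equation}
The left-hand side is at most $\int_Au$. It also equals $\int_{B^c}v-\int_{A^c}u$, so it is at most $\int_{B^c}v$. The two versions of Lemma~\ref{lem:exp} therefore bound it by
\[
2\int_{A\times B^c}u\oplus v\bd\lambda+\frac s4\min(b,1-a).
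\]
On the other hand, \eqref{eq:gap} with $m=4$ gives
\[
D=a+b-2\lambda(A\times B)\ge a(1-b)+b(1-a)-\sqrt{a(1-a)b(1-b)}\ge\frac{a(1-b)+b(1-a)}2 .
\]
If $\max(b,1-a)\ge\frac12$, then $b(1-a)\ge\frac12\min(b,1-a)$. Otherwise $a(1-b)>\frac14>\frac12\min(b,1-a)$. Thus $D\ge\frac14\min(b,1-a)$, which proves \eqref{eq:cut}.
\end{proof}

\begin{proposition}[Transfer of plans]\label{prop:transfer}
Let $\lambda_j$ be $\Phi$-towers of depths $m_j\to\infty$. Let $f,g\in\D_+$ and $\pi\in\Pi(f,g)$. Then there are $\pi_j\in\Pi(f,g)$ converging to $\pi$ such that $I_{\lambda_j}(\pi_j)<\infty$ for all large $j$ and
\[
\limsup_{j\to\infty}I_{\lambda_j}(\pi_j)\le I_\leb(\pi).
\]
\end{proposition}

\begin{proof}
If $\pi\not\ll\leb$, then $I_\leb(\pi)=\infty$, and $\pi$ is the limit of its block approximations \cite{CDPS}
\begin{equation}\label{eq:block}
\sum_{Q,Q'\in\Q_k}\pi(Q\times Q')\,\Big(\frac{f\1_Q}{\int_Qf}\otimes\frac{g\1_{Q'}}{\int_{Q'}g}\Big)\leb\ \in\Pi(f,g).
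\end{equation}
By a diagonal argument we may therefore assume $\pi=h\leb$. Let $\varrho$ be the bounded Lipschitz metric. By a second diagonal argument, it suffices to construct for each $\theta\in(0,1)$ and all large $j$ plans $\pi_j\in\Pi(f,g)$ with $I_{\lambda_j}(\pi_j)<\infty$ and
\begin{equation}\label{eq:goal}
\limsup_j\varrho(\pi_j,\pi)\le4\theta,\qquad\limsup_jI_{\lambda_j}(\pi_j)\le(1-\theta)I_\leb(\pi)+C\theta .
\end{equation}
Here and below $C$ does not depend on $\theta$ or $j$. Marginals of functions with index $j$ are taken with respect to $\lambda_j$, and all others with respect to $\leb$.

\emph{Step 1: bounded densities.} Let $0\le z\le L$ on $\Omega$. We claim that there are $0\le z_j\le L$ such that, for $i=1,2$,
\[
z_j^{(i)}\le z^{(i)},\qquad\norm{z^{(i)}-z_j^{(i)}}_\Phi\to0,\qquad z_j\lambda_j\to z\leb,\qquad\int\Phi(z_j)\bd\lambda_j\to\int\Phi(z)\bd\leb .
\]
Let $\bar z_j$ be the $\leb$-average of $z$ over the boxes of level $m_j$. Since $\lambda_j$ agrees with $\leb$ on these boxes, $\bar z_j$ has the last two properties. By \eqref{eq:flat}, $\bar z_j^{(i)}=E_{m_j}z^{(i)}$, which tends to $z^{(i)}$ in $L^1$. Lemma~\ref{lem:trim} gives $0\le z_j\le\bar z_j$ with $z_j^{(i)}\le z^{(i)}$ and $\int(\bar z_j-z_j)\bd\lambda_j\to0$. The last two properties persist, because $\Phi$ is uniformly continuous on $[0,L]$. Finally, $z^{(i)}-z_j^{(i)}$ takes values in $[0,L]$ and its integral tends to zero, so its norm tends to zero.

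\emph{Step 2: truncation.} Choose $\delta\in(0,1)$ with $f,g\ge\delta$. The function $(f-\delta)\otimes(g-\delta)/(1-\delta)$ has marginals $f-\delta$ and $g-\delta$. By dominated convergence, its truncation $w$ at a sufficiently large height $L_0$ satisfies
\[
\norm{f-\delta-w^{(1)}}_\Phi,\ \norm{g-\delta-w^{(2)}}_\Phi\le\frac\delta{12K}.
\]
Note that $L_0$ does not depend on $\theta$. Put $s=\theta\delta$ and $z=\min(h,L)$, with $L$ so large that $\Phi$ increases on $[L,\infty)$ and
\[
\norm{h-z}_{L^1(\leb)}\le\theta,\qquad\norm{f-z^{(1)}}_\Phi,\ \norm{g-z^{(2)}}_\Phi\le\frac s{12K}.
\]

\emph{Step 3: correction.} Apply Step 1 to $z$ and $w$, and set
\[
u_j=(1-\theta)(f-z_j^{(1)})+\theta(f-\delta-w_j^{(1)}),\qquad v_j=(1-\theta)(g-z_j^{(2)})+\theta(g-\delta-w_j^{(2)}).
\]
These functions are non-negative and have equal integrals. For large $j$ their norms are at most $s/(4K)$. With $r_j$ from Lemma~\ref{lem:corr},
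\[
\pi_j:=\big((1-\theta)z_j+\theta w_j+r_j\big)\lambda_j\in\Pi(f,g).
\]
Since $r_j\le2(s+u_j\oplus v_j)$, the norm of $w_j+r_j/\theta$ in $L^\Phi(\lambda_j)$ is at most $C$. Convexity gives
\[
I_{\lambda_j}(\pi_j)\le(1-\theta)\int\Phi(z_j)\bd\lambda_j+C\theta<\infty .
\]
As $\Phi(z)\le\Phi(h)$, the second estimate in \eqref{eq:goal} follows. The mass of $(\theta w_j+r_j)\lambda_j$ tends to $1-(1-\theta)\int z\bd\leb\le2\theta$. Hence $\pi_j-z_j\lambda_j$ has total variation at most $3\theta+o(1)$. Together with $z_j\lambda_j\to z\leb$ and $\norm{h-z}_{L^1(\leb)}\le\theta$, this gives the first estimate.
\end{proof}

\section{Existence of Solutions}\label{sec:ex}

\subsection{A thin admissible measure}

\begin{theorem}\label{thm:thin}
Under Assumption~\ref{ass} there is a reference measure $\lambda$, depending only on $\Phi$ and $n$, with the following properties.
\begin{enumerate}[i)]
\item For all $f,g\in\D_+$, the plans with $I_\lambda(\pi)<\infty$ are dense in $\Pi(f,g)$. In particular, $\lambda$ is admissible for $\D_+$.
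\item For every $\eps>0$ there are a compact set $S$ with $\lambda(S)\ge1-\eps$ and a constant $C_\eps$ such that
\[
N_k(S)\le C_\eps\,2^k\Phi^{-1}(2^k)\qquad\text{for all }k.
\]
In particular, $\lambda$ is singular with respect to $\leb$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda_j$ be a tower with degrees $d_k=\max(e_k,2^{\min(k,j)})$. It is a $\Phi$-tower of depth $j$. Set $\lambda=\sum_{j\ge1}2^{-j}\lambda_j$.

The set $S=\bigcup_{j\le J}\spt\lambda_j$ has measure at least $1-2^{-J}$, and $N_k(S)\le2^{J+1}2^ke_k$. This proves the bound in ii). Since $\Phi^{-1}(s)/s\to0$, the set $S$ is $\leb$-null.

Suppose $\pi=h\lambda_j$ and $I_{\lambda_j}(\pi)<\infty$. The density $q$ of $2^{-j}\lambda_j$ with respect to $\lambda$ is at most $1$, so
\[
I_\lambda(\pi)\le\int\Phi_+(q\,2^jh)\bd\lambda\le\int q\,\Phi_+(2^jh)\bd\lambda=2^{-j}\int\Phi_+(2^jh)\bd\lambda_j<\infty .
\]
Now i) follows from Proposition~\ref{prop:transfer}.
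\end{proof}

\subsection{Lower bounds}

In this subsection we assume in addition that there are $p_0>1$ and $c_0,t_0>0$ with
\begin{equation}\label{eq:growth}
\Phi(st)\ge c_0\,s^{p_0}\,\Phi(t)>0\qquad\text{for all }s\ge1,\ t\ge t_0 .
\end{equation}
This holds for $t^p/p$ and fails for $t\log t$.

Our test marginals are sums of spikes. Let $A_1,A_2,\ldots\subset X$ have measures $a_i>0$. Put $t_i=\Phi^{-1}(1/a_i)$ and $\theta_i=2^{-i-1}$, and suppose that $a_it_i\le1$, which is true when $a_i$ is small. The function $F=\sum_i\theta_it_i\1_{A_i}$ has integral and norm at most $\frac12$. Therefore
\begin{equation}\label{eq:spike}
f:=F+1-\int_XF\bd x\quad\text{satisfies}\quad f\in\D_+\quad\text{and}\quad\int_{A_i}f\bd x\ge\theta_ia_it_i\ \text{ for all }i.
\end{equation}
This construction does not use \eqref{eq:growth}.

\begin{lemma}\label{lem:obstr}
Assume \eqref{eq:growth}. Let $\lambda$ be a reference measure and $g$ a probability density. Suppose that for every $\eps>0$ there are $A,B\subset X$ with
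\[
0<|A|\le\eps,\qquad\int_Bg\bd x\le\eps\,|A|\,\Phi^{-1}(1/|A|),\qquad\lambda(A\times B^c)\le\eps|A| .
\]
Then there is $f\in\D_+$ such that $I_\lambda=\infty$ on $\Pi(f,g)$.
\end{lemma}

\begin{proof}
Choose $\eps_i\le\theta_i/2$ so small that $\eps_i(\theta_i/(2\eps_i))^{p_0}\ge i$ and that the corresponding sets $A_i,B_i$ satisfy $t_i\ge t_0$ and $a_it_i\le1$. Define $f$ by \eqref{eq:spike}, and let $\pi=h\lambda\in\Pi(f,g)$. Then
\[
\pi(A_i\times B_i^c)\ge\int_{A_i}f-\int_{B_i}g\ge\tfrac12\theta_ia_it_i,\qquad\text{while}\qquad\lambda(A_i\times B_i^c)\le\eps_ia_i .
\]
For fixed $M$, the function $m\mapsto m\Phi_+(M/m)$ is non-increasing. Thus Jensen's inequality on $A_i\times B_i^c$ and \eqref{eq:growth} yield
\[
\int\Phi_+(h)\bd\lambda\ge\eps_ia_i\,\Phi\Big(\frac{\theta_it_i}{2\eps_i}\Big)\ge c_0\,\eps_i\Big(\frac{\theta_i}{2\eps_i}\Big)^{p_0}a_i\Phi(t_i)\ge c_0\,i .
\]
Since $i$ is arbitrary and $\Phi$ is bounded below, $I_\lambda(\pi)=\infty$.
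\end{proof}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass} and \eqref{eq:growth} hold, and let $\lambda$ be a reference measure.
\begin{enumerate}[i)]
\item If $\lambda$ is admissible for $\D_+$, there is $\eps>0$ such that every set $S$ with $\lambda(S)\ge1-\eps$ satisfies
\[
N_k(S)\ge\eps\,2^k\Phi^{-1}(2^k)\qquad\text{for all }k.
\]
\item If $\lambda$ is admissible for $\D$, then $\leb\ll\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
i) Suppose that for every $\eps\in(0,1)$ the estimate fails for some $S$ and $k$. Since $N_k(S)\ge1$, we have $k\to\infty$ as $\eps\to0$. Fix a minimal cover of $S$ at level $k$. For $Q\in\Q_k$, let $B_Q$ be the union of the cells $Q'$ for which $Q\times Q'$ is used in the cover. Then
\[
\sum_Q|B_Q|=2^{-k}N_k(S)<\eps\,\Phi^{-1}(2^k),\qquad\sum_Q\lambda(Q\times B_Q^c)\le\eps .
\]
Averaging over the $2^k$ cells, we find $Q$ with
\[
\frac{|B_Q|}{|Q|\,\Phi^{-1}(1/|Q|)}+\frac{\lambda(Q\times B_Q^c)}{|Q|}\le2\eps .
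\]
Lemma~\ref{lem:obstr} with $g=1$ contradicts admissibility.

ii) Suppose $\leb\not\ll\lambda$. Then there is a compact $Z\subset\Omega$ with $\leb(Z)>0=\lambda(Z)$. For $x$ in a set of positive measure, the section $Z_x$ satisfies $|Z_x|>0$ and $\lambda_x(Z_x)=0$. Let $Q_k(x)\in\Q_k$ be the cell containing $x$. By martingale convergence, applied to a countable dense set of continuous test functions,
\[
\frac{\lambda(Q_k(x)\times\cdot\,)}{|Q_k(x)|}\to\lambda_x\qquad\text{for almost every }x.
\]
Fix an $x$ with all these properties. As $Z_x$ is closed, $\lambda(Q_k(x)\times Z_x)/|Q_k(x)|\to0$. Lemma~\ref{lem:obstr} applies with $g=\1_{Z_x}/|Z_x|\in\D$, $A=Q_k(x)$ and $B=Z_x^c$, which contradicts admissibility.
\end{proof}

\subsection{The entropic case}

Without \eqref{eq:growth}, both parts of Theorem~\ref{thm:lower} can fail. For the entropy, using a component of $\lambda$ with weight $2^{-j}$ only adds $j\log2$ per unit mass to the energy. This allows us to build $\lambda$ from towers of bounded degree.

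\begin{theorem}\label{thm:ent}
Let $\Phi(t)=t\log t$. There is a reference measure $\lambda$ with the following properties.
\begin{enumerate}[i)]
\item For all $f,g\in\D$ there is $\pi\in\Pi(f,g)$ with
\[
I_\lambda(\pi)\le2\int_Xf\log^+f\bd x+2\int_Xg\log^+g\bd x+4 .
\]
Moreover, the plans with $I_\lambda(\pi)<\infty$ are dense in $\Pi(f,g)$.
\item For every $\eps>0$ there are a compact set $S$ with $\lambda(S)\ge1-\eps$ and a constant $C_\eps$ such that $N_k(S)\le C_\eps2^k$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda_j$ be a tower with degrees $d_k=2^{\min(k,4j+2)}$, and put $\lambda=\sum_{j\ge1}2^{-j}\lambda_j$. Then ii) follows as in Theorem~\ref{thm:thin}. For $\lambda_j$, estimate \eqref{eq:gap} holds with the constant $4^{-j}$. Put
\[
M=\int f\log^+f+\int g\log^+g,\qquad\tau_j=\int_{\{f>2^j\}}f+\int_{\{g>2^j\}}g .
\]
Then $\sum_{j\ge1}\tau_j\le M/\log2$.

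We transport the mass in rounds, using $\lambda_j$ in round $j$. Start with $u_1=f$ and $v_1=g$. Suppose that the remainders $0\le u_j\le f$ and $0\le v_j\le g$ have common mass $r_j>0$. (If $r_j=0$, we stop.) Set
\[
u=u_j\1_{\{f\le2^j\}},\qquad v=v_j\1_{\{g\le2^j\}},\qquad a=\int u,\qquad b=\int v,\qquad z=\frac{u\otimes v}{r_j}.
\]
We have $\norm u_2\norm v_2\le2^jr_j$. Applying \eqref{eq:gap} to $\alpha u$ and $v$ with $|\alpha|\le1$, and symmetrically, we see that the marginals of $z\lambda_j$ satisfy
\[
\norm{z^{(1)}-bu/r_j}_1\le2^{-j},\qquad\norm{z^{(2)}-av/r_j}_1\le2^{-j}.
\]
Since $a,b\le r_j$, we have $bu/r_j\le u_j$, $av/r_j\le v_j$ and $ab/r_j\ge a+b-r_j\ge r_j-\tau_j$. Lemma~\ref{lem:trim} thus gives $0\le h_j\le f\otimes g/r_j$ such that $h_j\lambda_j$ has marginals below $u_j$ and $v_j$, and mass
\[
m_j\ge r_j-\tau_j-3\cdot2^{-j}.
\]
Subtract these marginals to obtain $u_{j+1}$ and $v_{j+1}$. Then $r_{j+1}=r_j-m_j\le\tau_j+3\cdot2^{-j}$, which tends to zero. Hence $\pi=\sum_jh_j\lambda_j\in\Pi(f,g)$, and
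\[
\sum_jj\,m_j=\sum_jr_j\le4+\frac M{\log2},\qquad\sum_jm_j\log\frac1{r_j}\le\int_0^1\log\frac1r\bd r=1 .
\]

The densities $q_j$ of $2^{-j}\lambda_j$ with respect to $\lambda$ sum to one, and $\mathrm d\pi/\mathrm d\lambda=\sum_jq_j2^jh_j$. By convexity of $\Phi_+$,
\[
I_\lambda(\pi)\le\sum_j\int h_j\log^+(2^jh_j)\bd\lambda_j\le M+\sum_jm_j\Big(j\log2+\log\frac1{r_j}\Big)\le2M+4 .
\]

For the density statement, take any $\pi\in\Pi(f,g)$. In each term of \eqref{eq:block} with $\pi(Q\times Q')>0$, replace the product by a plan of finite entropy with the same marginals. This plan is concentrated on $Q\times Q'$. The resulting element of $\Pi(f,g)$ has finite entropy by convexity. It agrees with $\pi$ on all boxes of level $k$, so it tends to $\pi$ as $k\to\infty$.
\end{proof}

\begin{corollary}\label{cor:dim}
For $\Phi(t)=t^p/p$ with $1<p<\infty$, the minimum of $\dim\lambda$ is $n(1+\frac1p)$ among the reference measures admissible for $\D_+$, and $2n$ among those admissible for $\D$. For $\Phi(t)=t\log t$, both minima equal $n$.
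\end{corollary}

\begin{proof}
The upper box dimension of $S$ is $\limsup_kn\log_2N_k(S)/k$. The packing dimension of a set is the infimum of all $s$ such that it is covered by countably many compact sets of upper box dimension at most $s$ \cite{F}. Theorems~\ref{thm:thin} and~\ref{thm:ent} therefore give the upper bounds $n(1+\frac1p)$ and $n$. For $t^p/p$, the measure $\leb$ is admissible for $\D$, as the product plan shows.

If $\dim\lambda<n(1+\frac1p)$, then for every $\eps>0$ a finite union of compact sets has measure at least $1-\eps$ and upper box dimension below $n(1+\frac1p)$. Theorem~\ref{thm:lower}~i) excludes this for $\lambda$ admissible for $\D_+$. The lower bound $2n$ follows from Theorem~\ref{thm:lower}~ii), and the lower bound $n$ always holds.
\end{proof}

\begin{remark}
The choice of packing dimension matters. For $t^p/p$, there is a measure admissible for $\D_+$ that is carried by a set of Hausdorff dimension $n$.

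To see this, replace $\lambda_j$ in the proof of Theorem~\ref{thm:thin} by the average of two towers $\lambda',\lambda''$ of depth $j$ with $\max(d_k',d_k'')\ge e_k$ for all $k$. Let the two sequences take turns: one stays above $e_k$, while the other remains constant for a long time and then doubles until it has caught up. This is possible because $e_k\le2^{1+k/p}$. We can thus arrange $\liminf_k(\log d_k')/k=\liminf_k(\log d_k'')/k=0$, so both supports have Hausdorff dimension $n$.

Properties \eqref{eq:gap} and \eqref{eq:flat} survive averaging. In the proof of Lemma~\ref{lem:exp}, take $H=\{x\mid\lambda_x'(B)>\frac12,\ \lambda''_x(B)>\frac12\}$ and use the tower with the larger degree at level $k$. Lemmas~\ref{lem:exp} and~\ref{lem:corr} then hold with the factor $2$ replaced by $4$, and Proposition~\ref{prop:transfer} follows as before.
\end{remark}

\section{$\Gamma$-Convergence}\label{sec:gamma}

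All functionals are defined on the probability measures on $\Omega$ and equal $\infty$ where the constraints fail. We use that the $\Gamma$-$\limsup$ of a sequence is lower semi-continuous. For the limit \eqref{OT}, it therefore suffices to find recovery sequences for a dense subset of $\Pi(f,g)$.

\subsection{Continuous case}

\begin{corollary}
Let $\lambda$ be the measure of Theorem~\ref{thm:thin} and $f,g\in\D_+$. Alternatively, let $\Phi(t)=t\log t$, let $\lambda$ be the measure of Theorem~\ref{thm:ent} and $f,g\in\D$. Then \eqref{P} $\Gamma$-converges to \eqref{OT} as $\gamma\to0$.
\end{corollary}

\begin{proof}
The $\liminf$-condition holds because $\Pi(f,g)$ is closed, $c$ is continuous and $\Phi$ is bounded below. The plans with $I_\lambda(\pi)<\infty$ are dense, and for them the constant sequence is a recovery sequence.
\end{proof}

\subsection{Discretized problems}

A \emph{pattern} of level $k$ is a non-empty set $G\subset\Q_k\times\Q_k$. Let $\lambda_G$ be the normalized Lebesgue measure on the union of its boxes. We minimize $\int c\bd\pi+\gamma I_{\lambda_G}(\pi)$ over those $\pi\in\Pi(E_kf,E_kg)$ that have a constant density on each box of $G$ and vanish elsewhere. Write $P_{QQ'}$ for the mass of a box and $c_{QQ'}$ for the average of $c$ over it. The problem then reads
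\begin{equation}\tag{PD}\label{PD}
\min_{P\in[0,\infty)^G}\ \sum_{(Q,Q')\in G}\Big(c_{QQ'}P_{QQ'}+\frac{\gamma}{\#G}\,\Phi(\#G\cdot P_{QQ'})\Big),\qquad\sum_{Q'}P_{QQ'}=\int_Qf,\quad\sum_QP_{QQ'}=\int_{Q'}g .
\end{equation}
For $G=\Q_k\times\Q_k$, this is the Galerkin scheme of \cite{LM} with Lebesgue reference measure.

\begin{theorem}\label{thm:sparse}
Under Assumption~\ref{ass} there are patterns $G_k$ of level $k$, depending only on $\Phi$ and $n$, with
\[
\#G_k\le\frac2{\Phi^{-1}(1)}\,2^k\Phi^{-1}(2^k)
\]
and the following property. Let $f,g\in\D_+$, let $c$ be continuous and let $0<\gamma_k\to\gamma\in[0,\infty)$. Then \eqref{PD} with $G_k$ and $\gamma_k$ is feasible for all large $k$. It $\Gamma$-converges to \eqref{P} with $\lambda=\leb$ if $\gamma>0$, and to \eqref{OT} if $\gamma=0$.
\end{theorem}

\begin{proof}
For each $k$, take a tower $\lambda_k$ with degrees
\[
d_i=\min(2^i,e_k)\quad(i\le k),\qquad d_i=2^{i-k}e_k\quad(i>k).
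\]
It is a $\Phi$-tower of depth $\log_2e_k$, and these depths tend to infinity. In particular, $\lambda_k\to\leb$. Let $G_k$ be its graph at level $k$, so that $\#G_k=2^ke_k$. As the degree doubles at every later step, $\lambda_k=\lambda_{G_k}$.

\emph{$\liminf$-condition:} A limit of feasible plans lies in $\Pi(f,g)$, since $E_kf\to f$ and $E_kg\to g$ in $L^1$. For $\gamma>0$, the condition follows from the joint lower semi-continuity of $I_\lambda(\pi)$. For $\gamma=0$, it follows because $\Phi$ is bounded below.

\emph{$\limsup$-condition:} Given $\pi\in\Pi(f,g)$, take $\pi_k$ from Proposition~\ref{prop:transfer}. For large $k$, average $\mathrm d\pi_k/\mathrm d\lambda_k$ over each box of $G_k$. The resulting plans $\bar\pi_k$ are feasible for \eqref{PD} and converge to $\pi$. By Jensen's inequality,
\[
\limsup_kI_{\lambda_k}(\bar\pi_k)\le\limsup_kI_{\lambda_k}(\pi_k)\le I_\leb(\pi).
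\]
This settles the case $\gamma>0$. For $\gamma=0$, it gives a recovery sequence whenever $I_\leb(\pi)<\infty$. Such plans are dense by Proposition~\ref{prop:transfer}, applied to the tower $\leb$ with degrees $d_k=2^k$.
\end{proof}

Neither the order of $\#G_k$ nor the lower bound on the densities can be improved upon, and the obstruction is already one of feasibility.

\begin{theorem}\label{thm:sparselower}
Let Assumption~\ref{ass} hold, and let $G_k$ be arbitrary patterns of level $k$.
\begin{enumerate}[i)]
\item If $\liminf_k\#G_k/(2^k\Phi^{-1}(2^k))=0$, there is $f\in\D_+$ such that \eqref{PD} with $g=1$ is infeasible for infinitely many $k$.
\item If $\liminf_k\#G_k/4^k=0$, there is a probability density $g\le2$ such that \eqref{PD} with $f=1$ is infeasible for infinitely many $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
At each level $k$, some cell $A$ is joined to at most $2^{-k}\#G_k$ cells. Their union $B$ has measure at most $4^{-k}\#G_k$, and feasibility requires $\int_Af\le\int_Bg$. We select an increasing sequence of levels $k_i$ with such sets $A_i,B_i$.

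In case i), we can arrange $|B_i|<\theta_ia_it_i$ and $a_it_i\le1$, in the notation of \eqref{eq:spike}. The density $f$ defined there satisfies $\int_{A_i}f>|B_i|$ for all $i$.

In case ii), we can arrange $|B_i|\le2^{-i-1}$. Let $g$ be the uniform density on $X\setminus\bigcup_{i\ge1}B_i$. Then $g\le2$ and $\int_{B_i}g=0<|A_i|$ for all $i$.
\end{proof}

\section{Conclusion}

On the cube, the product structure of the reference measure can be relaxed by an amount that is now known exactly for powers and for the entropy. For $L^p$ regularization, a lower bound on the marginal densities reduces the necessary packing dimension from $2n$ to $n(1+\frac1p)$. For the entropy, dimension $n$ suffices without such a bound. For densities bounded away from zero and every doubling, superlinear $\Phi$, the optimal size of a fixed Galerkin pattern is of order $N\Phi^{-1}(N)$.

The convergence statements are qualitative, and the level at which \eqref{PD} becomes feasible depends on the marginals. The patterns come from an existence theorem, and we have not discussed how to compute them. We have also not treated dual solutions for thin measures. The optimal box count for a reference measure remains open for those $\Phi$, other than the entropy, that violate \eqref{eq:growth}.

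\appendix
\section{Proofs of Lemmas~\ref{lem:hall} and~\ref{lem:trim}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:hall}]
Fix $k$. Consider the network with supplies $\int_Qu$, demands $\int_{Q'}v$ and capacities $\kappa(Q\times Q')$, where $Q,Q'\in\Q_k$. By hypothesis, every cut has capacity at least $\int u$. The max-flow min-cut theorem gives a flow that meets all supplies and demands. Distributing it on each box proportionally to $\kappa$ yields a measure $0\le\pi_k\le\kappa$ whose marginals agree with $u\bd x$ and $v\bd x$ on the cells of $\Q_k$. Any cluster point of $(\pi_k)$ has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
Let $\alpha=\min(1,u/z^{(1)})$ and $\beta=\min(1,v/z^{(2)})$, with the value $1$ where the denominator vanishes. Put $\tilde z=z\cdot(\alpha\otimes\beta)$. Then $\tilde z^{(1)}\le\alpha z^{(1)}\le u$, and likewise $\tilde z^{(2)}\le v$. The estimate follows by integrating $1-\alpha\otimes\beta\le(1-\alpha)\oplus(1-\beta)$ against $z\lambda$.
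\end{proof}

\begin{thebibliography}{99}
\bibitem{AWR} J.~Altschuler, J.~Weed, P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{Adv. Neural Inf. Process. Syst.} 30, 2017.
\bibitem{AFP} L.~Ambrosio, N.~Fusco, D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
\bibitem{BL} Y.~Bilu, N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica} 26, 2006.
\bibitem{CDPS} G.~Carlier, V.~Duval, G.~Peyr\'e, B.~Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. \emph{SIAM J. Math. Anal.} 49, 2017.
\bibitem{CG} P.~Cattiaux, F.~Gamboa. Large deviations and variational theorems for marginal problems. \emph{Bernoulli} 5, 1999.
\bibitem{CLMW} C.~Clason, D.~A.~Lorenz, H.~Mahler, B.~Wirth. Entropic regularization of continuous optimal transport problems. arXiv:1906.01333.
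\bibitem{Cs} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3, 1975.
\bibitem{EN} S.~Eckstein, M.~Nutz. Convergence rates for regularized optimal transport via quantization. arXiv:2208.14391.
\bibitem{F} K.~Falconer. \emph{Techniques in Fractal Geometry}. Wiley, 1997.
\bibitem{GGK} A.~Gonz\'alez-Sanz, R.~S.~Gvalani, L.~Koch. Sharp local sparsity of regularized optimal transport. arXiv:2604.00843.
\bibitem{GMP} \L.~Grabowski, A.~M\'ath\'e, O.~Pikhurko. Measurable equidecompositions for group actions with an expansion property. arXiv:1601.02958.
\bibitem{HLW} S.~Hoory, N.~Linial, A.~Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43, 2006.
\bibitem{K} H.~G.~Kellerer. Funktionen auf Produktr\"aumen mit vorgegebenen Marginal-Funktionen. \emph{Math. Ann.} 144, 1961.
\bibitem{Le} C.~L\'eonard. Minimization of entropy functionals. \emph{J. Math. Anal. Appl.} 346, 2008.
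\bibitem{LYLM} M.~Li, J.~Yu, T.~Li, C.~Meng. Importance sparsification for Sinkhorn algorithm. \emph{J. Mach. Learn. Res.} 24, 2023. arXiv:2306.06581.
\bibitem{LM} D.~Lorenz, H.~Mahler. Orlicz space regularization of continuous optimal transport problems. arXiv:2004.11574.
\bibitem{LMM} D.~A.~Lorenz, P.~Manns, C.~Meyer. Quadratically regularized optimal transport. arXiv:1903.01112.
\bibitem{LN} R.~Lyons, F.~Nazarov. Perfect matchings as IID factors on non-amenable groups. \emph{European J. Combin.} 32, 2011.
\bibitem{MSS} A.~W.~Marcus, D.~A.~Spielman, N.~Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. \emph{Ann. of Math.} 182, 2015. arXiv:1304.4132.
\bibitem{N} M.~Nutz. Quadratically regularized optimal transport: existence and multiplicity of potentials. arXiv:2404.06847.
\bibitem{RR} M.~M.~Rao, Z.~D.~Ren. \emph{Theory of Orlicz Spaces}. Marcel Dekker, 1991.
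\bibitem{St} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 1965.
\end{thebibliography}
\end{document}
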